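# On the best R-order of the Halley method for mixed Hammerstein equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ezquerro and Hernández proved that Halley's method has R-order at least $2+\min p_i$ for mixed Hammerstein equations whose nonlinearities have Hölder second derivatives with exponents $p_1,\dots,p_m$. For any prescribed Hölder continuous kernels, we find the largest number that can replace this bound at regular solutions. It is given by a shortest-path formula. It is attained by an explicit equation if each kernel has constant sign and all $p_i>0$, and in general by nonlinearities that also depend on the integration variable. We evaluate it for a class of Volterra kernels. It can depend on the length of the interval, and it can be smaller for a mixed equation than for each of its terms alone.

*Keywords:* Halley's method; Mixed Hammerstein equations; Recurrence relations; R-order of convergence; Lower error bounds; Volterra kernels

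## 1. Introduction

Consider the equation $F(x)=0$ in the real space $C(J)$ with the max-norm, where $J=[a,b]$ and $F$ is an operator of mixed Hammerstein type [5]:

$$[F(x)](s)=x(s)+\sum_{i=1}^m\int_a^b k_i(s,t)\,\ell_i(t,x(t))\,dt-u(s). \tag{1}$$

Halley's method for this equation is

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
B_n&=F'(x_n)+\tfrac12F''(x_n)(y_n-x_n),\\
x_{n+1}&=x_n-B_n^{-1}F(x_n),\qquad n\ge0.
\end{aligned} \tag{2}
$$

A solution $x^*$ is *regular* if $F'(x^*)$ is invertible. The *R-order* of a sequence converging to $x^*$ is

$$\liminf_{n\to\infty}\Big(\log\frac1{\|x_n-x^*\|}\Big)^{1/n},$$

with $\log(1/0)=\infty$. When it exceeds one, it is the supremum of the $\tau$ for which a bound $\|x_n-x^*\|\le C\gamma^{\tau^n}$ holds with $\gamma\in(0,1)$.

The method is cubic when $F''$ is Lipschitz continuous (see [2], and [8] for majorant conditions). Ezquerro and Hernández [4] replaced this hypothesis by a general modulus of continuity. Their motivation was the operator (1), with $\ell_i$ independent of $t$ and $\ell_i''$ Hölder continuous with exponent $p_i$. For it they obtained R-order at least $2+q$, where $q=\min p_i$. More recently, Roubal and Valdman [10] proved the one-step estimate $\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^{2+q}$ for $q$-Hölder second derivatives, also for generalized equations.

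The scalar equation $\xi=|\xi|^{2+q}$, $0<q\le1$, shows that no larger exponent can serve for all kernels at once. In an integral equation, however, the kernels are given, and the exponents above take no account of them. We ask for the best R-order that can be guaranteed for *given kernels and given exponents*. We know of no earlier determination of this number. Our assumptions are:

- **(C1)** Each $k_i$ is Hölder continuous on $J^2$, and $|k_i|\le1/e$.
- **(C2)** $u\in C(J)$. The functions $\ell_i(t,\xi)$ and their $\xi$-derivatives $\ell_i',\ell_i''$ are continuous on $J\times\mathbb R$. On bounded sets, $\ell_i''$ is Hölder continuous in $\xi$ with exponent $p_i\in[0,1]$, uniformly in $t$.

The bound $1/e$ is a normalization, since constants can be moved into $\ell_i$.

In Section 2 we define a number $\rho\in[2+q,\infty]$ from the kernels and the exponents. We prove that every Halley sequence converging to a regular solution has R-order at least $\rho$.

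Section 3 shows that $\rho$ is attained under (C1) and (C2), for every system of kernels. If each kernel has constant sign and $q>0$, it is attained by an explicit equation of the form considered in [4]. For arbitrary kernels, the nonlinearities in our example depend on $t$. That example also limits every other one-point method based on $F,F',F''$ that is exact on affine equations.

In Section 4 we compute $\rho$. It equals $2+q$ if a term with $p_i=q$ has a nonzero symmetric kernel. On the other hand, for the single Volterra kernel $\exp(-\exp(c/(s-t)))$, $s>t$, with $c>0$,

$$\rho=r^{1/(1-r^{-(b-a)/c})},\qquad r=2+p_1.$$

Several earlier ideas are related to ours. R-orders of finitely many coupled error sequences were studied by Schmidt [12]. Lemma 2.1 adapts the polynomial approximation argument of Demko, Moss and Smith [3] for band matrices. The bumps of Section 3.3 are in the spirit of the adversary arguments of [13]. Dividing a finite time among steps of doubly exponentially small weight, as in Section 4, also underlies the explosion criteria for branching processes [1,7]; compare [9] for nontrivial solutions of Volterra inequalities.

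We write $T=b-a$ and $r_i=2+p_i$. The integral operator with kernel $k_i$ is $K_i$, and $|U|$ is the Lebesgue measure of $U$. Constants $C$ may change from line to line. Condition (C1) is assumed throughout.

## 2. Convergence of Halley's method for prescribed kernels

An error at a point $t$ is raised to the power $r_i$ and transmitted by $k_i$. The inverse in (2) can then carry it further through any of the kernels, within the same step. The following definitions record these two effects.

### 2.1. Paths and chains

A *path of type $i$ from $t$ to $s$* consists of points $\tau_0=t,\tau_1,\dots,\tau_N=s$ of $J$, with $N\ge1$, and labels $l_1,\dots,l_N\in\{1,\dots,m\}$, with $l_1=i$. Its cost is

$$\sum_{h=1}^N\log\frac1{|k_{l_h}(\tau_h,\tau_{h-1})|}\in[N,\infty].$$

Let $d_i(s,t)$ be the infimum of these costs, and put $D_i=\exp(-d_i)$. Then

$$|k_i|\le D_i\le1/e,\qquad D_l(s,\tau)D_i(\tau,t)\le D_i(s,t), \tag{3}$$

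where the last inequality follows by joining paths.

A *chain with $n$ links* consists of points $t_0,\dots,t_n\in J$ and types $i_1,\dots,i_n$. Its cost is

$$\sum_{j=1}^nR_j\,d_{i_j}(t_j,t_{j-1}),\qquad R_j=\prod_{h=j+1}^n r_{i_h}. \tag{4}$$

Let $\Lambda_n$ be the infimum of (4) over all such chains, and define

$$\rho=\liminf_{n\to\infty}\Lambda_n^{1/n}. \tag{5}$$

Since $\Lambda_n\ge(2+q)^{n-1}$, we have $\rho\ge2+q$.

For $w=(w_1,\dots,w_m)\in C(J)^m$, put

$$A_wv=\sum_iK_i(w_iv),\qquad \|w\|=T\sum_i\|w_i\|.$$

If $I+A_w$ is invertible, then $(I+A_w)^{-1}K_i$ has the continuous kernel

$$G_i^w(s,t)=\big[(I+A_w)^{-1}k_i(\cdot,t)\big](s).$$

**Lemma 2.1.** *Suppose that $I+A_{w^*}$ is invertible. There are $C$ and $\theta\in(0,1)$ such that $|G_i^w|\le CD_i^\theta$ for all $i$ and all $w$ near $w^*$.*

**Proof.** The operator $A_{w^*}$ is compact, so its spectrum does not separate the plane. Hence $(I+A_{w^*})^{-1}$ is a norm limit of polynomials in $A_{w^*}$ [11, Theorem 10.18 and its corollary]. Taking real parts, we find a real polynomial $Q$ such that

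$$E=I-Q(A_w)(I+A_w)$$

has norm at most $1/2$ for all $w$ near $w^*$. Thus $(I+A_w)^{-1}=\sum_{j\ge0}E^jQ(A_w)$.

Fix $i$ and $t$. By (3), a pointwise bound $|v|\le cD_i(\cdot,t)$ implies $|A_wv|\le c\|w\|D_i(\cdot,t)$. Therefore $v_j=E^jQ(A_w)k_i(\cdot,t)$ satisfies both

$$|v_j|\le CB^jD_i(\cdot,t)\quad\text{and}\quad|v_j|\le C2^{-j},$$

with $B,C$ independent of $i,t,j,w$. Choose $\theta$ so small that $B^\theta2^{\theta-1}<1$. Then $|v_j|\le C(B^\theta2^{\theta-1})^jD_i(\cdot,t)^\theta$, and we sum over $j$. □

### 2.2. Recurrence relations and R-order at least ρ

Put $z_n=x_n-x^*$ and $\tilde z_n=y_n-x^*$, and omit the argument $t$ of $\ell_i$. From (2) and $F(x^*)=0$ we obtain

$$F'(x_n)\tilde z_n=\sum_iK_i\big[\ell_i(x^*)-\ell_i(x_n)+\ell_i'(x_n)z_n\big], \tag{6}$$

$$B_nz_{n+1}=\sum_iK_i\Big[\ell_i(x^*)-\ell_i(x_n)+\ell_i'(x_n)z_n-\tfrac12\ell_i''(x_n)z_n^2+\tfrac12\ell_i''(x_n)z_n\tilde z_n\Big]. \tag{7}$$

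**Theorem 2.2.** *Assume (C1) and (C2), and let a Halley sequence converge to a regular solution $x^*$. There are $\theta>0$ and $n_0\ge0$ such that*

$$\|x_{n_0+n}-x^*\|\le\exp(-\theta\Lambda_n),\qquad n\ge1. \tag{8}$$

*In particular, the R-order is at least $\rho$. If $x_0$ is close enough to a regular solution, the sequence is well defined, converges to it, and satisfies (8) with $n_0=0$.*

**Proof.** Let $\|z_n\|\le1$ be small. Then $F'(x_n)$ and $B_n$ have the form $I+A_w$ with $w$ near $(\ell_i'(x^*))_i$. So they are invertible, and Lemma 2.1 applies to both. Taylor's formula in (6) and (7) gives

$$|\tilde z_n(\tau)|\le C\sup_{i,t}D_i(\tau,t)^\theta|z_n(t)|^2,$$

$$|z_{n+1}(s)|\le C\sup_{l,\tau}D_l(s,\tau)^\theta\big(|z_n(\tau)|^{r_l}+|z_n(\tau)||\tilde z_n(\tau)|\big).$$

By (3), according as $|z_n(\tau)|$ or $|z_n(t)|$ is the larger,

$$D_l(s,\tau)^\theta D_i(\tau,t)^\theta|z_n(\tau)||z_n(t)|^2\le\max\big\{D_l(s,\tau)^\theta|z_n(\tau)|^3,\ D_i(s,t)^\theta|z_n(t)|^3\big\}.$$

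Since $r_i\le3$, there is $C_1\ge1$ such that

$$|z_{n+1}(s)|\le C_1\sup_{i,t}D_i(s,t)^\theta|z_n(t)|^{r_i}.$$

In particular $\|z_{n+1}\|\le C_1\|z_n\|^2$. Hence a sufficiently small ball about $x^*$, of radius at most $1/(2C_1)$, is invariant, and the iteration converges in it.

Let $x_{n_0}$ lie in this ball, and put $v_n=C_1|z_{n_0+n}|$. Since $r_i\ge2$,

$$v_0\le1,\qquad v_{n+1}(s)\le\sup_{i,t}D_i(s,t)^\theta v_n(t)^{r_i}.$$

Iterating this relation gives $v_n\le\exp(-\theta\Lambda_n)$. □

## 3. Optimality of the bound

We shall use two elementary observations.

The first turns points into intervals. For any finite family of Hölder kernels bounded in modulus by $3/5$, there is $\beta>0$, with $(3/5)^\beta\le T$, that has the following property. If $k$ is in the family and $\kappa=|k(s,t)|>0$, then moving $s$ and $t$ by less than $\kappa^\beta$ changes $k$ by at most $\kappa/2$.

Now take points $\tau_0,\dots,\tau_N$ and kernels $k^{(h)}$ of the family with $\kappa_h=|k^{(h)}(\tau_h,\tau_{h-1})|>0$. Put $\kappa_0=\kappa_{N+1}=1$, and define the *cells*

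$$U_h=\{\tau\in J:\ |\tau-\tau_h|<(\kappa_h\kappa_{h+1})^\beta\}.$$

Then $k^{(h)}$ has constant sign on $U_h\times U_{h-1}$, and

$$|U_h|\ge(\kappa_h\kappa_{h+1})^\beta,\qquad |k^{(h)}|\ge\kappa_h/2\ \text{ on }U_h\times U_{h-1}. \tag{9}$$

The second concerns a scalar recurrence. Suppose that

$$Z_h\le\varrho_hZ_{h-1}+B(g_{h-1}+g_h),\qquad 1\le h\le N,$$

where $Z_0,B\ge0$, $g_0=0$, and $g_h\ge1/2$, $1\le\varrho_h\le3$ for $h\ge1$. Iteration gives

$$Z_N\le(6Z_0+2B)\sum_{h=1}^Ng_h\prod_{j=h+1}^N\varrho_j. \tag{10}$$

### 3.1. Kernels of constant sign

If each $k_i$ is either nonnegative or nonpositive, the equation

$$x(s)=\sum_{i=1}^m\int_a^b|k_i(s,t)|\Big(\frac{x(t)}{mT}+|x(t)|^{2+p_i}\Big)dt \tag{11}$$

has the form (1), with nonlinearities that satisfy (C2) and do not depend on $t$. It has the regular solution $x^*=0$.

**Theorem 3.1.** *Suppose that each $k_i$ has constant sign and each $p_i>0$. For every sufficiently small, strictly positive $x_0\in C(J)$, there are $C,\theta>0$ such that the Halley sequence for (11) satisfies*

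$$\exp(-C\Lambda_n)\le\|x_n\|\le\exp(-\theta\Lambda_n),\qquad n\ge1.$$

*Its R-order is exactly $\rho$.*

**Proof.** The upper bound is Theorem 2.2. For the lower bound we may assume $k_i\ge0$. Put $\lambda=1/(mT)$.

All iterates are small. Hence $F'(x_n)$ and $B_n$ have the form $I-A_w$ with $\lambda/2\le w_i\le2\lambda$. As $\|A_w\|\le2/e$, their inverses are positive operators. If $x_n\ge0$, then (6) reads

$$F'(x_n)y_n=-\sum_i(r_i-1)K_i(x_n^{r_i}),$$

so $y_n\le0$. Identity (7) becomes

$$B_nx_{n+1}=\frac12\sum_i(r_i-1)K_i\big[p_ix_n^{r_i}-r_ix_n^{r_i-1}y_n\big].$$

By induction, all iterates are nonnegative and, for every $i$,

$$x_{n+1}\ge\frac q2K_i(x_n^{r_i}),\qquad x_{n+1}\ge\frac\lambda2K_ix_{n+1}. \tag{12}$$

Take a chain of finite cost with $n$ links. For each $j$ choose a path of type $i_j$ from $t_{j-1}$ to $t_j$, of finite cost $L_j$. Join these paths into one sequence $\tau_0,\dots,\tau_N$, with cells $U_h$ and edge costs $g_h=\log(1/\kappa_h)$.

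If edge $h$ belongs to the $j$th path, put $Z_h=-\log\inf_{U_h}x_j$. Put $\varrho_h=r_{i_j}$ if it is the first edge of that path, and $\varrho_h=1$ otherwise. Finally, let $Z_0=-\log\min_Jx_0$.

Use the first inequality of (12) on first edges and the second on all other edges, integrating only over $U_{h-1}$. By (9),

$$Z_h\le\varrho_hZ_{h-1}+B(g_{h-1}+g_h),$$

where $B$ is independent of the chain and the paths. So (10) gives $\log(1/\|x_n\|)\le Z_N\le C\sum_jR_jL_j$. Taking the infimum completes the proof. □

### 3.2. Kernels of arbitrary sign: the linear part

When the kernels change sign, the contributions of different paths may cancel. We show that a suitable linear part prevents cancellation from affecting the order.

For complex-valued $w$ with $\|w\|<1$, the Neumann series shows that $G_i^w(s,t)$ is holomorphic in $w$ and that $|G_i^w|\le1/(e-1)<3/5$. Put

$$g_i^w(s,t)=\log\frac1{|G_i^w(s,t)|}>\frac12 .$$

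Let $\mathcal B$ be the set of real-valued $w$ with $\|w\|\le1/5$. We begin with a standard fact from potential theory.

**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ such that, if $f$ is holomorphic in $|\zeta|<2$, $|f|\le1$ and $|\zeta_0|\le1$, then*

$$\int_0^1\log\frac1{|f(\xi)|}\,d\xi\le C_0\log\frac1{|f(\zeta_0)|}.$$

**Proof.** We may assume $f(\zeta_0)\ne0$. By the Blaschke factorization, $\log(1/|f|)$ is a nonnegative harmonic function plus a sum of Green functions of the disc. It suffices to treat each summand. Harnack's inequality in $|\zeta|<3/2$ handles the harmonic part and the poles of modulus at least $3/2$. For any other pole, the integral is bounded above, and the value at $\zeta_0$ is bounded below, by positive absolute constants. □

**Lemma 3.3.** *If $L=d_i(s,t)+1$ is finite, there is $w\in\mathcal B$ with $g_i^w(s,t)\le CL\log L$. Here $C$ depends only on the kernels and $J$.*

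**Proof.** Put $\varepsilon=1/(100L^2)$. Give a path of type $i$ from $t$ to $s$ with $N$ edges the weight $\varepsilon^N\prod_h\kappa_h$, where $\kappa_h=|k_{l_h}(\tau_h,\tau_{h-1})|$. Some path has cost at most $L$, hence at most $L$ edges, and hence weight at least $(\varepsilon/e)^L$.

Choose a path whose weight is at least $(\varepsilon/e)^L$ and at least half the supremum of all the weights. Its weight is at most $(\varepsilon/e)^N$, so

$$N\le L,\qquad\prod_h\kappa_h\ge(\varepsilon/e)^L. \tag{13}$$

If $N=1$, take $w=0$. Suppose $N\ge2$.

Let $\sigma_0=t$, $\sigma_N=s$, and let $\sigma_h$ lie in the cell $U_h$ for $0<h<N$. Put $c_h=|k_{l_h}(\sigma_h,\sigma_{h-1})|\ge\kappa_h/2$. If $h'-h-1=\nu\ge1$, compare our path with the shortened path

$$\tau_0,\dots,\tau_{h-1},\sigma_h,\sigma_{h'},\tau_{h'+1},\dots,\tau_N,$$

whose new edge has label $l_{h+1}$. It is again of type $i$, so its weight is at most twice that of our path. By (9),

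$$|k_{l_{h+1}}(\sigma_{h'},\sigma_h)|\le8\varepsilon^\nu\prod_{h<j\le h'}\kappa_j\le(32\varepsilon)^\nu\prod_{h<j\le h'}c_j. \tag{14}$$

For $0<h<N$ choose a continuous $\chi_h:J\to[0,1]$ that vanishes off $U_h$ and has integral at least $|U_h|/2$. For complex $\zeta_h$ put

$$w_l=\sum_{h:\ l_{h+1}=l}\zeta_h\chi_h .$$

The coefficient of $\zeta_1\cdots\zeta_{N-1}$ in the Neumann series of $G_i^w(s,t)$ is, up to sign,

$$\int\prod_{h=1}^{N-1}\chi_h(\sigma_h)\sum_\pi\prod_{j=0}^{N-1}k_{l_{\pi(j)+1}}(\sigma_{\pi(j+1)},\sigma_{\pi(j)})\,d\sigma_1\cdots d\sigma_{N-1}. \tag{15}$$

Here $\pi$ runs over the permutations of $\{0,\dots,N\}$ that fix $0$ and $N$.

Let $\nu(\pi)=\sum_j(\pi(j+1)-\pi(j)-1)_+$. Every interval $[h-1,h]$ is covered by an increasing step of $\pi$, and all kernel values have modulus at most one. So (14) bounds the modulus of the product belonging to $\pi$ by $(32\varepsilon)^{\nu(\pi)}\prod_hc_h$.

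The $N$ integers $\pi(j+1)-\pi(j)-1$ determine $\pi$ and have sum zero. Thus $\nu(\pi)=0$ only for the identity, and at most $N^{2\nu}$ permutations have $\nu(\pi)=\nu$. Since $32\varepsilon N^2<1/3$, the other permutations together contribute at most $\frac12\prod_hc_h$. The identity contributes $\pm\prod_hc_h$, with a sign independent of the $\sigma_h$. By (9), the modulus of (15) is therefore at least

$$4^{-N}\Big(\prod_h\kappa_h\Big)^{1+2\beta}.$$

Apply Cauchy's estimate on the polydisc $|\zeta_h|\le1/(10TN)$. Together with (13), it gives a complex $w$ with $\|w\|\le1/10$ and $g_i^w(s,t)\le CL\log L$. Finally, apply Lemma 3.2 along the line $\operatorname{Re}w+\zeta\operatorname{Im}w$, with $\zeta_0=\sqrt{-1}$. Some $\zeta\in[0,1]$ gives the required element of $\mathcal B$. □

Define $\Lambda_n^w$ as $\Lambda_n$, with $g_i^w$ in place of $d_i$ in (4).

**Lemma 3.4.** *If $\rho<\infty$, there is $w\in\mathcal B$ such that $\liminf_n(\Lambda_n^w)^{1/n}\le\rho$.*

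**Proof.** For $\tau>\rho$ and $n_1\ge1$, the set

$$\{w\in\mathcal B:\ \Lambda_n^w<\tau^n\text{ for some }n\ge n_1\}$$

is open in $\mathcal B$. By Baire's theorem, it suffices to prove that each such set is dense.

Fix $\tau'\in(\rho,\tau)$. For infinitely many $n$ there is a chain with $n$ links and cost less than $(\tau')^n$. For this chain put $\phi_j(w)=R_j\,g^w_{i_j}(t_j,t_{j-1})$. Lemma 3.3 gives

$$\sum_j\inf_{\mathcal B}\phi_j\le Cn(\tau')^n.$$

If $w,w'\in\mathcal B$ and $|\zeta|<2$, then $\|w+\zeta(w'-w)\|<1$. By Lemma 3.2, any sum $\phi$ of some of the $\phi_j$ satisfies

$$\int_0^1\phi\big(w+\xi(w'-w)\big)\,d\xi\le C_0\min\{\phi(w),\phi(w')\}. \tag{16}$$

Given two such sums $\phi$ and $\psi$, average over a segment joining approximate minimizers of the two. This shows that

$$\inf(\phi+\psi)\le C_0(\inf\phi+\inf\psi).$$

Combine the $\phi_j$ in pairs, in $\lceil\log_2n\rceil$ rounds. For $\Phi=\sum_j\phi_j$ and $n\ge2$, we obtain $w'\in\mathcal B$ with $\Phi(w')\le n^C(\tau')^n$.

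Now let $w\in\mathcal B$ and $\delta\in(0,1)$ be arbitrary. By (16), some $\xi\in[0,\delta]$ satisfies

$$\Phi\big(w+\xi(w'-w)\big)\le C_0\delta^{-1}n^C(\tau')^n.$$

The right side is less than $\tau^n$ for large $n$. This proves density. □

### 3.3. An equation of R-order exactly ρ

**Theorem 3.5.** *Let kernels satisfying (C1) and exponents $p_i\in[0,1]$ be given, and let $x_0\in(0,1]$ be a constant function. There are nonlinearities satisfying (C2) such that, with $u=0$, the Halley sequence from $x_0$ converges to the regular solution $0$ with R-order exactly $\rho$. Moreover, $F''(x_n)=0$ for every $n$.*

**Proof.** If $\rho=\infty$, take $\ell_i=0$. Otherwise fix $w$ from Lemma 3.4, and write $A=A_w$ and $G_i=G_i^w$. These kernels are Hölder continuous. In $t$ this follows from their definition, and in $s$ from $G_i(\cdot,t)=k_i(\cdot,t)-AG_i(\cdot,t)$. We construct the sequence first and the nonlinearities afterwards.

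*Step 1: moves.* Start with the sequence $(x_0,0,0,\dots)$, and modify it by moves $\mu=1,2,\dots$. Move $\mu$ has an index $n(\mu)\ge0$, a type $i(\mu)$, a width $\varepsilon_\mu>0$ and a function $f_\mu\in C(J)$. It adds

$$-(I+A)^{-1}K_{i(\mu)}f_\mu$$

to the term with index $n(\mu)+1$. We shall ensure that:

- (i) $x_0/2\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$.
- (ii) $\|f_\mu\|\le2^{-\mu}\varepsilon_\mu^{r_{i(\mu)}}/(4T)$.
- (iii) Just before move $\mu$, at each point where $f_\mu\ne0$, the term with index $n(\mu)$ differs from every other term by more than $\varepsilon_\mu$.

By (i) and (ii), the norms of the changes made by move $\mu$ and all later moves add up to at most $\varepsilon_\mu/4$. In particular, every term other than $x_0$ always has norm at most $x_0/8$.

*Step 2: stages.* The moves are grouped in stages. Suppose that $\mu_0$ moves have been made, and that $\delta_0\in(0,x_0/2]$ is no larger than their widths. In the first stage, $\mu_0=0$ and $\delta_0=x_0/2$.

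Take a chain with $n$ links for which all $\kappa_j=|G_{i_j}(t_j,t_{j-1})|$ are positive. Let $U_j$ be its cells for the kernels $G_i$, and put $g_j=\log(1/\kappa_j)$. The stage has $n$ moves. After $j$ of them we shall have a number $\delta_j>0$ and a relatively open set $E_j\subset U_j$, with $|E_j|\ge|U_j|/2$, on which the term with index $j$ differs from every other term by more than $\delta_j$. For $j=0$ we can take $E_0=U_0$.

For $\mu=\mu_0+j$, $1\le j\le n$, put $n(\mu)=j-1$, $i(\mu)=i_j$, $\varepsilon_\mu=\delta_{j-1}$ and

$$f_\mu=\sigma\,\frac{2^{-\mu}\delta_{j-1}^{r_{i_j}}}{4T}\,\chi .$$

Here $\chi:J\to[0,1]$ is continuous, vanishes off $E_{j-1}$ and has integral at least $|U_{j-1}|/4$. The number $\sigma\in[0,1]$ is still to be chosen.

By (9), the new value of the term with index $j$ at a point $s\in U_j$ is an affine function of $\sigma$, whose slope has modulus at least

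$$S_j=\frac{2^{-\mu}\delta_{j-1}^{r_{i_j}}\kappa_j|U_{j-1}|}{32T}.$$

The other terms do not depend on $\sigma$ and comprise at most $\mu+1$ distinct functions, including zero. Put $\delta_j=S_j/(4(\mu+1))\le\delta_{j-1}$. For each $s\in U_j$, the set of $\sigma$ for which the new value lies within $\delta_j$ of another term has measure at most $1/2$. By Fubini's theorem, some $\sigma$ produces the required set $E_j$. Conditions (i)–(iii) hold for this move.

From (9),

$$\log\frac1{\delta_j}\le r_{i_j}\log\frac1{\delta_{j-1}}+C(\mu_0+n)(g_{j-1}+g_j).$$

Thus (10) gives

$$\log\frac1{\delta_n}\le C\Big(\mu_0+n+\log\frac1{\delta_0}\Big)\sum_{j=1}^nR_jg_j .$$

The numbers $\mu_0$ and $\delta_0$ are known before the chain is selected. By Lemma 3.4, in the $\nu$th stage we can therefore select $n\ge\nu$ and the chain so that

$$\log(2/\delta_n)\le(\rho+1/\nu)^n. \tag{17}$$

The next stage uses this $\delta_n$ as its $\delta_0$.

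Let $\{x_n\}$ be the sequence obtained after all the moves. By Step 1, its terms are continuous and $\sum\|x_n\|<\infty$. At the end of a stage with $n$ links, the term with index $n$ exceeds $\delta_n$ in modulus on $E_n$. Later moves change it by at most $\delta_n/4$. Hence, by (17), the R-order of $\{x_n\}$ is at most $\rho$.

Condition (iii) and Step 1 also show that, wherever $f_\mu(t)\ne0$,

$$|x_{n(\mu)}(t)-x_n(t)|\ge\tfrac34\varepsilon_\mu\quad(n\ne n(\mu)),\qquad |x_{n(\mu)}(t)|\ge\tfrac34\varepsilon_\mu. \tag{18}$$

The second inequality follows from the first by letting $n\to\infty$.

*Step 3: the nonlinearities.* Fix a smooth function $\psi$ that equals one near $0$ and vanishes outside $[-1/2,1/2]$. Define

$$\ell_i(t,\xi)=w_i(t)\xi+\sum_{\mu:\ i(\mu)=i}f_\mu(t)\,\psi\Big(\frac{\xi-x_{n(\mu)}(t)}{\varepsilon_\mu}\Big).$$

By (ii), the $h$th $\xi$-derivative of the $\mu$th summand is at most $C2^{-\mu}\varepsilon_\mu^{r_i-h}$ in modulus, for $0\le h\le3$. So the series converges uniformly with two derivatives. The bounds for $h=2,3$ show that the second derivative of that summand has $p_i$-Hölder constant at most $C2^{-\mu}$. Thus (C2) holds.

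By (18), $F(0)=0$ and $F'(0)=I+A$. For every $n$, (18) also gives $F'(x_n)=I+A$, $F''(x_n)=0$ and

$$F(x_n)=(I+A)x_n+\sum_{\mu:\ n(\mu)=n}K_{i(\mu)}f_\mu=(I+A)(x_n-x_{n+1}).$$

Hence $\{x_n\}$ is the Halley sequence. Its R-order is at least $\rho$ by Theorem 2.2, and so equals $\rho$. □

In this construction, the bounds for $F'(x_0)^{-1}$, for $F''$ and for the Hölder constants are independent of $x_0$, while $\|y_0-x_0\|\le2x_0$. For small $x_0$ the example therefore satisfies the semilocal hypotheses of [4, Theorem 2.6]. The same is true of (11), considered on the unit ball.

**Corollary 3.6.** *For prescribed kernels and exponents, $\rho$ is the largest R-order that Halley's method guarantees at regular solutions under (C2). No method of the form*

$$x_{n+1}=\Phi\big(x_n,F(x_n),F'(x_n),F''(x_n)\big)$$

*that solves nonsingular affine equations in one step guarantees a larger one.*

**Proof.** The first assertion follows from Theorems 2.2 and 3.5. In Theorem 3.5, the data at $x_n$ are those of an affine equation with solution $x_{n+1}$. So every such method generates the same sequence. □

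The corollary covers, in particular, the whole Chebyshev–Halley family [6].

## 4. On the value of the R-order

We begin with a case in which the order obtained in [4] cannot be raised.

**Corollary 4.1.** *If $p_i=q$ and $d_i(t,t)<\infty$ for some $i$ and $t$, then $\rho=2+q$. This holds if $p_i=q$ and $k_i$ is nonzero and symmetric, or is nonzero somewhere on the diagonal.*

**Proof.** The chain with all points equal to $t$ and all types equal to $i$ has cost at most $C(2+q)^n$. If $k_i$ is symmetric and $k_i(s,t)\ne0$, the path $t,s,t$ has finite cost. If $k_i(t,t)\ne0$, so has the path $t,t$. □

Simple kernels can give a larger order. Take $m=1$, $J=[0,b]$ with $b<1$, and

$$k_1(s,t)=e^{-1}(s^\nu-t)_+,\qquad\nu>1.$$

A path of finite cost from $t$ to $s$ has $t<s^\nu$ and costs at least $\nu\log(1/s)$. Hence a chain of finite cost has $t_1\le b^{\nu^{n-1}}$, and $\Lambda_n\ge\nu^nr_1^{n-1}\log(1/b)$. The chain $t_n=b$, $t_{j-1}=t_j^\nu/2$ has cost at most $C(\nu r_1)^n$. Thus $\rho=\nu(2+p_1)$, and every finite value above $2+p_1$ occurs.

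We turn to Volterra convolution kernels, for which the terms of (1) interact.

**Theorem 4.2.** *Let the kernels in (C1) be $k_i(s,t)=\varphi_i(s-t)$, where $\varphi_i(\delta)=0$ for $\delta\le0$. Suppose that the limits*

$$c_i=\lim_{\delta\downarrow0}\ \delta\log\log\frac1{|\varphi_i(\delta)|}$$

*exist and are finite. Then*

$$\frac1{\log\rho}=\inf_{\mu>0}\left\{\mu T+\int_0^1\max_i\frac{(1-\mu c_i/y)_+}{\log(2+p_i)}\,dy\right\}. \tag{19}$$

**Proof.** Put $\lambda_i=\log r_i$ and $\psi_i=\log\log(1/|\varphi_i|)$. Denote the integrand in (19) by $\Phi_\mu(y)$ and the expression in braces by $\Psi(\mu)$. Since $\Psi(\mu)\ge\mu T$ and $\Psi(0+)>0$, the infimum is positive.

We first prove $1/\log\rho\le\inf\Psi$. Fix $\mu,\varepsilon>0$. Consider a chain with $n$ links and cost at most $e^V$, and put $v_j=V-\log R_j$. For $1\le j\le n$,

$$v_j\ge0,\qquad v_j-v_{j-1}=\lambda_{i_j},\qquad d_{i_j}(t_j,t_{j-1})\le e^{v_j}.$$

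Paths of finite cost are increasing. So the first edge of a nearly optimal path for the $j$th link has a length $\delta_j\in(0,t_j-t_{j-1}]$ with $\psi_{i_j}(\delta_j)\le v_j+1$. In particular, $\sum\delta_j\le T$.

By the definition of $c_i$, we have $c_{i_j}/v_j\le(1+\varepsilon)\delta_j$ once $v_j$ exceeds a constant depending on $\varepsilon$, which we take larger than $\log3$. This excludes a bounded number of indices. For the others,

$$1\le\Big(1-\frac{\mu Vc_{i_j}}{v_j}\Big)_++\frac{\mu Vc_{i_j}}{v_j}\le(v_j-v_{j-1})\Phi_\mu(v_j/V)+(1+\varepsilon)\mu V\delta_j .$$

The function $\Phi_\mu$ is bounded and nondecreasing, and $v_j-v_{j-1}\le\log3$. Summation therefore gives

$$n\le(1+\varepsilon)V\Psi(\mu)+C,$$

with $C$ independent of the chain. Hence $\log\rho\ge1/\Psi(\mu)$.

For the converse, let $i(y)$ be the least index maximizing $(1-\mu c_i/y)/\lambda_i$. It is a step function of $y$ with finitely many steps. Put $y_\mu=\min\{1,\mu\min_ic_i\}$ and

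$$N(\mu)=\int_{y_\mu}^1\frac{dy}{\lambda_{i(y)}},\qquad S(\mu)=\int_{y_\mu}^1\frac{c_{i(y)}}{\lambda_{i(y)}\,y}\,dy .$$

Then $\Psi(\mu)=N(\mu)+\mu(T-S(\mu))$.

As a function of $\mu$, the integrand $\Phi_\mu(y)$ is convex, and it is Lipschitz on $[\mu_1,\infty)$ with constant $1/(\mu_1\log2)$. At a given $\mu$ it is differentiable for all but finitely many $y$. Thus $\Psi$ is convex and differentiable, hence continuously differentiable, with $\Psi'=T-S$.

Let $\mu^*=\inf\{\mu>0:\Psi'(\mu)>0\}$, which is finite. For $\mu>\mu^*$ we have $0<\Psi'(\mu)\le T$. Moreover, either $\mu^*=0$ or $\Psi'(\mu^*)=0$. In both cases $\mu\Psi'(\mu)\to0$ as $\mu\downarrow\mu^*$. Consequently

$$S(\mu)<T\quad(\mu>\mu^*),\qquad\liminf_{\mu\downarrow\mu^*}N(\mu)\ge\inf\Psi. \tag{20}$$

Fix $\mu>\mu^*$ close to $\mu^*$, and $\bar y\in(y_\mu,1)$. Choose $\varepsilon>0$ such that

$$\int_{\bar y}^1\frac{c_{i(y)}+\varepsilon}{\lambda_{i(y)}\,y}\,dy<T. \tag{21}$$

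Starting from $v=V$, repeatedly replace $v$ by $v-\lambda_{i(v/V)}$, until it falls below $\bar yV$. List the values that are at least $\bar yV$ as $v_1<\dots<v_n=V$. Put $i_j=i(v_j/V)$ and $\delta_j=(c_{i_j}+\varepsilon)/v_j$. By convergence of Riemann sums, as $V\to\infty$, the sum $\sum\delta_j$ tends to the integral in (21), and

$$\frac nV\longrightarrow\int_{\bar y}^1\frac{dy}{\lambda_{i(y)}}.$$

For large $V$, the points $t_j=a+\delta_1+\dots+\delta_j$ lie in $J$, and $\psi_{i_j}(\delta_j)\le v_j$. Since $R_j=e^{V-v_j}$, this chain has cost at most $ne^V$. Therefore $1/\log\rho\ge\int_{\bar y}^1dy/\lambda_{i(y)}$. Let $\bar y\downarrow y_\mu$ and use (20). □

If a term with $p_i=q$ has $c_i=0$, then (19) gives $\rho=2+q$. This includes kernels that behave like a positive power of $s-t$, or like $\exp(-1/(s-t))$, near the diagonal. Two further cases have closed forms.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, suppose that $c_1>0$, and put $\vartheta=r_1^{-T/c_1}$.*

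(a) *If $m=1$, then $\rho=r_1^{1/(1-\vartheta)}$.*

(b) *If $m=2$, $p_1<p_2$ and $c_2=0$, then*

$$\frac1{\log\rho}=\frac{1-\vartheta}{\log r_1}+\frac{\vartheta}{\log r_2}.$$

*In case (b), $\rho$ is larger than $2+q$, but smaller than the best R-order for either term alone.*

**Proof.** In case (a), set $1/\lambda_2=0$. Put $\Delta=1/\lambda_1-1/\lambda_2$ and $\xi=\mu c_1/(\lambda_1\Delta)$. Then $\Phi_\mu(y)=1/\lambda_2+\Delta(1-\xi/y)_+$. Hence $\Psi$ is increasing for $\xi\ge1$, while for $\xi\le1$

$$\Psi=\frac1{\lambda_2}+\Delta\Big(\frac{\lambda_1T}{c_1}\xi+1-\xi+\xi\log\xi\Big).$$

The minimum is attained at $\xi=\vartheta$ and equals $1/\lambda_2+\Delta(1-\vartheta)$. In case (b), this number is less than $1/\lambda_1$ and greater than both $(1-\vartheta)/\lambda_1$ and $1/\lambda_2$. □

For example, on $[0,1]$ take the Volterra kernels and exponents

$$k_1(s,t)=\exp\Big(-\exp\frac1{s-t}\Big),\quad p_1=\tfrac12,\qquad k_2(s,t)=\frac{s-t}e,\quad p_2=1\qquad(s>t).$$

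The first term alone has best R-order $(5/2)^{5/3}=4.60\ldots$, and the second alone has best R-order $3$. For the mixed equation, [4] gives $5/2$, and the best R-order is $2.66\ldots$. Each of the three optimal values is attained by the corresponding equation (11).

**Remark.** The constants $\theta$ and $n_0$ in (8) depend on the equation and the starting point, so (8) does not replace the computable a priori estimates of [4]. Also, if a kernel changes sign or some $p_i=0$, we have proved that $\rho$ is attained only by nonlinearities that may depend on $t$. In those cases $\rho$ remains a valid lower bound on the R-order for nonlinearities independent of $t$, but we do not know whether it is always attained by them.
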